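# One Bit of Agreement: A Sharp Threshold for Capturing Bayesian Inference in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Liang, Liu and Zhang pay each crowd worker according to the posterior probability that her labels are correct. Her own labels help to form this posterior, and we ask whether she can take it over. For balanced classes, the answer is determined by the total correlation $T$, in bits, of the honest workers' labels on a task. If $T<k$, then $k$ workers who always report the same label receive perfect scores, and all honest workers are scored as random guessers. If $T>k$, no joint strategy lets $k$ workers beat chance without effort. In particular, one idle worker defeats fifteen honest workers of 70% accuracy. For a single worker, one bit remains the exact threshold for a perfect score when all strategies are allowed. We also prove incentive compatibility against all strategies under crowd conditions that do not depend on the number of tasks. Finally, we show that deleting one factor from the posterior removes the single-worker attack.

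## 1 Introduction

A requester without ground truth can infer the true labels from the crowd and pay each worker for agreeing with them. Hu et al. [1] build such a mechanism. They place priors on the workers' accuracies and on the class frequencies, sample true labels from the posterior, and score workers against the samples. Their incentive compatibility (IC) theorem assumes $\prod_i(2\mathbb P_{i,H})^2\ge M$, where $\mathbb P_{i,H}$ is worker $i$'s accuracy under high effort and $M$ is the number of tasks.

That theorem considers deviations in which a worker guesses uniformly or flips her answers symmetrically. Such deviations keep the statistical model correct. Always answering $+1$ does not. Moreover, the class frequencies enter the posterior just like an extra worker who always answers $+1$, as the notation $\mathbb P_0$ in [1] suggests. A constant reporter therefore has an accomplice inside the mechanism. Their perfect agreement is worth one bit of likelihood per task, and it competes with the agreement among the honest workers.

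This comparison of two candidate fits does not settle the matter, because the posterior could compromise between them and the deviators could do something subtler. Our contributions are as follows. (1) We prove an entropy inequality that excludes every compromise, giving an all-or-nothing threshold at $T=k$ bits for $k$ effortless workers. (2) We show that capture occurs for every class distribution, and also under the crowd condition of [1]. (3) Above one bit, we show that no strategy earns a single worker a perfect score, and we prove IC against arbitrary strategies in two regimes. (4) We repair the mechanism for any crowd of at least three informative workers.

## 2 Related Work

*Incentives without verification:* Multi-task peer prediction cancels the reward for blind agreement explicitly [2]. Della Penna and Reid [3] show that inference algorithms, viewed as mechanisms, have equilibria in which workers coordinate on uninformative labels. Yu and Zhang [4] deter coordination on cheap signals by auditing. Our attack needs no coordination, since one worker breaks the truthful profile itself.

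*Attacks on label inference:* Dawid–Skene inference [5] is known to be vulnerable to collusion [6], optimized poisoning [7] and misspecification [8]. Constant reporters are a familiar kind of spammer [9], and other estimators tolerate limited numbers of adversaries [10, 11]. The closest result in spirit is that of Parisi et al. [12], who describe how a cartel moves the leading eigenvector of a spectral estimator. We know of no earlier exact breakdown threshold for the likelihood or the posterior.

*Information-theoretic tools:* We use the variational form of the likelihood [13]. Ver Steeg and Galstyan [14] view latent variables as explaining total correlation. Appendix C adapts the entropic independence argument of Anari et al. [15]. Recovering accuracies from pairwise agreements is standard [16].

## 3 Problem Formulation

Each of $N$ workers labels $M\ge2$ tasks. The true labels $Y_j\in\{\pm1\}$ are i.i.d. with mean $\theta_0\in(-1,1)$, and are *balanced* if $\theta_0=0$. Workers $1,\dots,n$ are *honest*. They report $x_{ij}=Y_j\xi_{ij}$, where the $\xi_{ij}$ are independent signs with mean $\theta_i=2\mathbb P_{i,H}-1\in(0,1)$. We write $\theta=(\theta_1,\dots,\theta_n)$. The other $k=N-n\ge1$ workers are *free riders* if their labels are jointly independent of the true and honest labels. Free riders may coordinate arbitrarily.

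Set $x_{0j}=1$. For $y\in\{\pm1\}^M$, let $t_i(y)=M^{-1}\sum_jx_{ij}y_j$. With the hyperparameters used in its Appendix B, the posterior of [1] is

$$\pi(y)\propto\prod_{i=0}^N B\Big(M\tfrac{1+t_i(y)}2+\alpha_i,\;M\tfrac{1-t_i(y)}2+1\Big),\qquad \alpha_0=1,\quad\alpha_1=\dots=\alpha_N=2, \tag{1}$$

where $B$ is the beta function. The factor $i=0$ comes from the class frequencies. Worker $i$'s average score is $\frac12(1+\mathbb E_\pi t_i)$. Up to a constant, her utility per task is $\omega(\text{score}-\frac12)-ce$. Here $\omega>0$ is the scaling factor, $c$ is her cost of effort, and $e$ is the fraction of tasks she inspects.

As in the analysis of [1], samples come from $\pi$ itself. We make no claim about the mixing time of a sampler. Since

$$\frac{\pi(y)}{\pi(-y)}=\prod_{i=1}^N\frac{M(1+t_i(y))+2}{M(1-t_i(y))+2} \tag{2}$$

stays bounded for a fixed honest crowd, we *orient* each sample, replacing $y$ by $-y$ if $\sum_{i\ge1}t_i(y)<0$. Unless stated otherwise, limits are in probability as $M\to\infty$ with the crowd fixed.

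Logarithms are binary. Let $d(s\|t)$ be the Kullback–Leibler divergence between signs with means $s$ and $t$. Pinsker's inequality gives $d(s\|t)\ge\frac12(s-t)^2$. We put

$$\phi(s)=d(s\|0)=\sum_{r\ge1}\frac{s^{2r}}{2r(2r-1)\ln2}\le s^2 .$$

The total correlation of a vector $U$ is $\mathrm{TC}(U)=\sum_iH(U_i)-H(U)$. For the honest labels $X=(X_1,\dots,X_n)$ on one task, define

$$T=\mathrm{TC}(X),\qquad S=\sum_{i=1}^n\theta_i^2 .$$

For balanced labels, $T=\sum_i\phi(\theta_i)-I(X;Y)\le S$.

## 4 Capture of the Bayesian Inference

### 4.1 From the Posterior to the Likelihood

For $t\in[-1,1]^{N+1}$ and a column of labels $x=(x_0,\dots,x_N)$, let

$$g_t(x)=\frac12\sum_{z=\pm1}\prod_{i=0}^N(1+t_ix_iz).$$

The model with parameters $t$ gives $x$ probability $2^{-N}g_t(x)$. The next lemma does not require this model to be correct.

**Lemma 1.** *Suppose the columns $x_{\cdot j}$ are independent given a $\sigma$-field $\mathcal G$, and let $\ell(t)=M^{-1}\sum_j\mathbb E[\log g_t(x_{\cdot j})\mid\mathcal G]$. With probability at least $1-2/M$ over the labels and $y\sim\pi$,*

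$$\ell\big((1-\tfrac1M)\,t(y)\big)\ge\max\ell-\varepsilon,\qquad \varepsilon=C\sqrt{(N\log M)^3/M},$$

*where $C$ is an absolute constant.*

The proof is in Appendix A.

### 4.2 The Threshold

To agree with the free riders, the inferred label must lean toward their answer. The following inequality measures how much of the honest agreement it then fails to explain.

**Lemma 2.** *Let $X\in\{\pm1\}^n$ have mean zero, and let $Z\in\{\pm1\}$ have mean $\sigma$. For every joint distribution,*

$$\sum_{i=1}^n\phi(\mathbb E[X_iZ])\le(1-\sigma^2)\big(\mathrm{TC}(X)+I(X;Z)\big).$$

As a consequence, the expected log-likelihood of any fit on any task is at most $\sigma^2k+(1-\sigma^2)T$ for some $\sigma$. No compromise beats the better extreme.

**Theorem 1 (Capture Threshold).** *Let the labels be balanced, with $k$ free riders and $T\ne k$. Put $\gamma=\min\{|T-k|,\frac12\}$ and $\delta=3\sqrt{\varepsilon/\gamma}$.*

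*(a) Suppose $T>k$. For every joint strategy of the free riders, with probability at least $1-3/M$, each has $|t_i(y)|\le\delta$. Their scores tend to $\frac12$, and each honest worker's score tends to her true accuracy.*

*(b) Suppose $T<k$ and the free riders always report $+1$. With probability at least $1-3/M$, we have $|t_0(y)|\ge1-\delta$, and $|t_i(y)|\le\delta$ for every honest $i$. The free riders' scores tend to $1$, and all honest scores tend to $\frac12$.*

Appendix B proves both statements. In case (b), almost all inferred labels equal $+1$. The collusion alarm in Appendix F of [1] stays silent, because it requires every worker to appear nearly perfect.

### 4.3 Unbalanced Labels

Let $\Lambda$ be the largest eigenvalue of the $n\times n$ matrix with zero diagonal and off-diagonal entries $\theta_i\theta_{i'}$.

**Theorem 2 (Any Class Distribution).** *Suppose $k>\Lambda$. For every $\theta_0$, if the free riders always report the same most likely label, their scores tend to $1$.*

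The proof is in Appendix C. Two honest workers have $\Lambda=\theta_1\theta_2<1$. Hence, in a crowd of three, every worker can capture the inference, however accurate her peers are.

## 5 Theoretical Analysis on Incentive Compatibility

First, the IC theorem of [1] does not extend to constant reports.

**Corollary 1.** *Take balanced labels, $N$ workers of accuracy $\frac12(1+N^{-1/2})$, and $M=N^{10}$. Then $\prod_i(2\mathbb P_{i,H})^2\ge M$ for large $N$. As $N\to\infty$, a worker with honest peers has limiting score $\frac12$ if she is honest, and $1$ if she always reports $+1$. This holds with or without orientation.*

Now let $k=1$, and give worker $N$ all strategies. Inspecting a task gives her an independent signal of accuracy $\frac12(1+\beta)$, where $0<\beta<1$. She chooses tasks to inspect adaptively, and submits any randomized function of all her signals. Honesty is an *asymptotic best response* if her largest gain in expected utility per task from deviating tends to zero.

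**Theorem 3 (Arbitrary Deviations).** *Let the labels be balanced and $T>1$.*

*(a) Worker $N$'s largest expected score stays bounded away from $1$ as $M\to\infty$.*

*(b) Honesty is an asymptotic best response for every $\omega\ge\frac{2c}{(1-\kappa)\beta}$ in each of these cases:*

1. *$S\ge25$, with $\kappa=4/\sqrt S$;*
2. *$\beta\le\beta_0$, where $\beta_0>0$ and $\kappa<1$ depend only on $\theta$.*

The proof is in Appendix D. Its main step bounds how far biased reporting can inflate an inferred accuracy. Case 1 replaces a crowd condition that grows with $M$ by a constant one, and its bound on $\omega$ approaches the bound $2c/\beta$ of [1] as $S$ grows. Case 2 and Theorem 1(b) show that one bit is the exact IC threshold for sufficiently weak workers.

The vulnerability has a simple remedy, which is not to learn the class frequencies when scoring.

**Theorem 4 (Repair).** *Delete the factor $i=0$ from (1).*

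*(a) Let $k=1$ and $n\ge2$. If $\beta>|\theta_0|$ and $\omega\ge2c/(\beta-|\theta_0|)$, honesty is an asymptotic best response.*

*(b) For balanced labels and $k\ge2$, Theorem 1 holds with threshold $k-1$ in place of $k$.*

The proof is in Appendix E.

## 6 Numerical Illustration

For identical honest workers and balanced labels, $T=n\phi(\theta_1)-1+H(Y\mid X)$ is a binomial sum. The table shows the largest crowd that one constant reporter captures as $M\to\infty$.

| Honest accuracy | Largest $n$ with $T<1$ | $T$ at $n$ | $T$ at $n+1$ |
|---|---|---|---|
| 0.9 | 3 | 0.73 | 1.20 |
| 0.8 | 6 | 0.85 | 1.09 |
| 0.7 | 15 | 0.97 | 1.07 |

The majority vote of the fifteen workers in the last row is correct on about 95% of tasks.

## 7 Conclusion

With balanced classes, posterior scoring withstands $k$ free riders when the honest labels have more than $k$ bits of total correlation, and collapses when they have less. One of these bits is the price of learning the class frequencies. We have not proved that $T>1$ gives IC for workers of every accuracy. When $S<25$ and $\beta>\beta_0$, we exclude only perfect scores and gains in score from free riding. The exact threshold for unbalanced classes also remains open.

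# Appendix

## A Basic Lemmas

**Proof of Lemma 1.** By Stirling's formula, factor $i$ of (1) is $2^{M\phi(t_i(y))-M}M^{O(1)}$, uniformly in $y$. Also,

$$\prod_j(1+u_ix_{ij}y_j)\le2^{M\phi(t_i(y))},$$

with equality at $u_i=t_i(y)$. Let $\hat\ell(u)=M^{-1}\sum_j\log g_u(x_{\cdot j})$. Multiplying the left side over $i$ and summing over all $y$ gives $2^{M+M\hat\ell(u)}$. Using the equality for the numerator and the inequality for the normalizing constant, we obtain

$$\pi\{t(y)=v\}\le M^{O(N)}\,2^{M(\hat\ell(v)-\max\hat\ell)}.$$

The vector $t(y)$ lies in a fixed grid of $(M+1)^{N+1}$ points. Thus $\hat\ell(t(y))\ge\max\hat\ell-O(N\log M/M)$ with probability at least $1-1/M$.

Replacing $u$ by $(1-1/M)u$ lowers $\log g_u$ by at most $O(N/M)$ and ensures $|\log g_u|\le(N+1)\log M$. Apply Hoeffding's inequality, given $\mathcal G$, to every shrunken grid point and one shrunken maximizer of $\ell$. With probability at least $1-1/M$, we have $|\hat\ell-\ell|=O(\sqrt{(N\log M)^3/M})$ at all these points. The lemma follows. Orientation has no effect, since $g_t=g_{-t}$. ∎

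**Lemma 3.** *Let $x$ be a random column with $\mathbb E\log g_t(x)>-\infty$. Given $x$, draw $Z\in\{\pm1\}$ with probability proportional to $\prod_i(1+t_ix_iZ)$, and put $s_i=\mathbb E[x_iZ]$. Then*

$$\mathbb E\log g_t(x)=\sum_{i=0}^N\big[\phi(s_i)-d(s_i\|t_i)\big]-1+H(Z\mid x). \tag{3}$$

*If $t$ maximizes the left side, then $s=t$.*

*Proof.* Take expectations in $\log g_t(x)=-1+\sum_i\log(1+t_ix_iZ)-\log\mathbb P(Z\mid x)$ to get (3). For the same $Z$, Jensen's inequality gives $\mathbb E\log g_s(x)\ge\sum_i\phi(s_i)-1+H(Z\mid x)$. At a maximizer, every divergence in (3) must therefore vanish. ∎

## B Proofs for Lemma 2, Theorem 1 and Corollary 1

**Proof of Lemma 2.** If $|\sigma|=1$, both sides vanish. Otherwise, fix $i$ and put $s=\mathbb E[X_iZ]$. Since $\mathbb EX_i=0$, we have $\mathbb E[X_i\mid Z=\pm1]=\pm s/(1\pm\sigma)$. Therefore

$$I(X_i;Z)=\sum_\pm\frac{1\pm\sigma}2\,\phi\Big(\frac s{1\pm\sigma}\Big)=\sum_{r\ge1}\frac{s^{2r}}{2r(2r-1)\ln2}\cdot\frac{(1+\sigma)^{1-2r}+(1-\sigma)^{1-2r}}2 .$$

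By convexity of $v\mapsto v^{2r-1}$ on $v>0$, the last fraction is at least $(1-\sigma^2)^{1-2r}\ge(1-\sigma^2)^{-1}$. Thus $\phi(s)\le(1-\sigma^2)I(X_i;Z)$. Finally,

$$\sum_iI(X_i;Z)\le n-H(X\mid Z)=\mathrm{TC}(X)+I(X;Z).\qquad∎$$

**Proof of Theorem 1.** Condition on the free riders' labels, and apply Lemma 3 to one task. Let $F=\{0,n+1,\dots,N\}$ and $\sigma=\mathbb EZ$. Each of the $k+1$ labels indexed by $F$ is a fixed sign, so $|s_i|=|\sigma|$ for $i\in F$. Moreover, $1-H(Z\mid x)=\phi(\sigma)+I(X;Z)$. Lemma 2 and $\phi(\sigma)\le\sigma^2$ give

$$\mathbb E\log g_t(x)\le\sigma^2k+(1-\sigma^2)T-\frac12\sum_{i\in F}(|\sigma|-|t_i|)^2 .$$

Use $u^2+v^2\ge\frac12(u+v)^2$ and $1-\sigma^2\ge(1-|\sigma|)^2$, and average over tasks. For every $i\in F$,

$$\ell(t)\le\begin{cases}T-\frac\gamma2t_i^2,&T>k,\\[2pt] k-\frac\gamma2(1-|t_i|)^2,&T<k.\end{cases} \tag{4}$$

From now on, $t=(1-1/M)t(y)$ and we work on the event of Lemma 1.

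(a) Taking honest parameters $\theta$ and all other parameters zero gives $\ell=T$. Thus (4) gives $|t_i|\le\sqrt{2\varepsilon/\gamma}$, and hence $|t_i(y)|\le\delta$, for $i\in F$.

Let $q_u$ be the law of $X$ under balanced labels and honest parameters $u$. Bounding each factor of $g_t$ indexed by $F$ by $1+\delta$ gives

$$T-\varepsilon\le\ell(t)\le T-\mathrm{KL}(q_\theta\|q_{t_{1:n}})+(k+1)\log(1+\delta).$$

By Pinsker's inequality, $t_it_{i'}\to\theta_i\theta_{i'}$ for distinct honest workers. Since $1<T\le n-1$, there are at least three of them. The identity

$$t_i^2=\frac{(t_it_{i'})(t_it_{i''})}{t_{i'}t_{i''}} \tag{5}$$

shows that $t_{1:n}$ approaches $\{\theta,-\theta\}$. Orientation selects $\theta$.

(b) Taking parameters one on $F$ and zero elsewhere gives $\ell=k$. Thus (4) gives $1-|t_0(y)|\le\delta/2$. For honest $i$,

$$|t_i(y)|\le\Big|M^{-1}\sum_jx_{ij}\Big|+1-|t_0(y)| .$$

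By Hoeffding's inequality, all these averages are at most $\delta/2$ in absolute value with probability at least $1-1/M$. Each free rider has $t_i(y)=t_0(y)$, and orientation makes this value positive for large $M$. ∎

**Proof of Corollary 1.** The product equals $(1+N^{-1/2})^{2N}$, which eventually exceeds $N^{10}$. Also, $\varepsilon=o(N^{-3})$.

If worker $N$ always reports $+1$, then $T\le N\phi(N^{-1/2})\to1/(2\ln2)<1$. Theorem 1(b) applies with $N\delta\to0$. Orientation then selects the sample with $t_N\ge1-\delta$. Without orientation, (2) shows that this sample outweighs its negative by a factor tending to infinity.

If she is honest, the model is correct. Lemma 1 then bounds the divergence from the true law to the fitted law by $\varepsilon$. Hence $t_it_{i'}=(1+o(1))/N$ for distinct workers, and (5) gives $t_N\to0$. ∎

## C Proof for Theorem 2

**Lemma 4.** *For every $\theta_0$ and every sign $Z$ jointly distributed with $X$, we have $\sum_iI(X_i;Z)\le(1+\Lambda)I(X;Z)$.*

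*Proof.* Reweight the law of $(X,Y)$ by any positive function $\prod_iw_i(X_i)$. The $X_i$ remain independent given $Y$, and the $2\times2$ table $p$ of $(X_i,Y)$ keeps its odds ratio. Put $A_1=\sqrt{p_{++}p_{--}}$ and $A_2=\sqrt{p_{+-}p_{-+}}$. By Cauchy–Schwarz, the product of the row sums is at least $(A_1+A_2)^2$, and so is the product of the column sums. Hence

$$0\le\mathrm{Corr}(X_i,Y)\le\frac{A_1-A_2}{A_1+A_2}=\theta_i .$$

Since $Y$ is binary, $\mathrm{Corr}(X_i,X_{i'})$ is the product of two such correlations. Functions of a sign are affine, so under every such reweighting,

$$\mathrm{Var}\sum_if_i(X_i)\le(1+\Lambda)\sum_i\mathbb Ef_i(X_i)^2 . \tag{6}$$

Let $q$ be the law of $X$, let $\nu$ be another law, and let $z_i=\nu_i/q_i$ be the ratio of their marginals. With $\eta=1/(1+\Lambda)$, define

$$\Psi(h)=\ln\mathbb E_q\prod_i\big(1+h(z_i(X_i)-1)\big)^\eta,\qquad0\le h\le1 .$$

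Then $\Psi(0)=\Psi'(0)=0$. For $h<1$, put $f_i=(z_i-1)/(1+h(z_i-1))$. Under the reweighted law, $\Psi''=\eta^2\mathrm{Var}\sum_if_i-\eta\sum_i\mathbb Ef_i^2\le0$ by (6). Thus $\Psi(1)\le0$. The variational formula for divergence now gives $\eta\sum_i\mathrm{KL}(\nu_i\|q_i)\le\mathrm{KL}(\nu\|q)$. Take $\nu$ to be the law of $X$ given $Z$, and average. ∎

For the theorem, assume by symmetry that $\theta_0\ge0$ and that the free riders report $+1$. Let $\ell^*=k+\sum_{i=1}^n\phi(\mathbb EX_i)$. This value is attained by taking parameters one on $F$ and $\mathbb EX_i$ elsewhere.

In (3), each honest worker satisfies

$$\phi(s_i)=1-H(X_iZ)\le1-H(X_i\mid Z)=\phi(\mathbb EX_i)+I(X_i;Z).$$

Lemma 4 and $I(X;Z)\le1-\phi(\sigma)$ therefore give

$$\ell(t)\le\ell^*-(k-\Lambda)(1-\phi(\sigma))-d(\sigma\|t_0).$$

By Lemma 1, $|t_0(y)|\to1$. Up to a common sign, the honest coordinates then tend to $\theta_0\theta_i\ge0$ and the free riders' coordinates tend to $1$. Orientation selects the positive sign. ∎

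## D Proof for Theorem 3

### D.1 Reduction to Two Parameters

Write $W_j$ for worker $N$'s labels, and put $a=M^{-1}\sum_jW_j$ and $b=M^{-1}\sum_jW_jY_j$. Let $O_j$ be her signal, or $0$ if she does not inspect task $j$. Given her information, the $Y_j$ are independent with means $\beta O_j$. Thus $b=\beta M^{-1}\sum_jO_jW_j+o(1)$.

Her signals, in order of inspection, are fair coins, so $M^{-1}\sum_jO_j=o(1)$. We may therefore replace $W_j$ by $W_j\pm1$ in the expression for $b$. Uniformly over strategies,

$$|b|\le\beta\min\{e,1-|a|\}+o(1). \tag{7}$$

Let $\ell_{a,b}(t)=\mathbb E\log g_t(1,X,W)$, where $Y$ is balanced and $\mathbb E[W\mid X,Y]=a+bY$. Apply Lemma 1 conditionally on all $(Y_j,W_j)$. Expected log-likelihood is jointly upper semicontinuous in $t$ and the column law. Its maximum is lower semicontinuous in the law, being a supremum over interior $t$.

Consequently, along any sequence of strategies, every distributional limit of $(a,b,e,t(y))$ satisfies (7) without error, and its $t$ maximizes $\ell_{a,b}$. It suffices to study these maximizers. Under honesty, $(a,b)=(0,\beta)$, the model is correct, and (5) with orientation gives $t_N=\beta$.

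Fix a maximizer $t$, write $s=t_N$, and take $Z$ from Lemma 3. Define

$$\tilde X=WX,\quad\tilde Z=WZ,\quad U_i=X_iZ,\quad R=\mathrm{TC}(\tilde Z,U_1,\dots,U_n),\quad J=I(W;\tilde Z\mid\tilde X).$$

The vector $\tilde X$ is distributed as honest labels for a true label of mean $b$. Thus $\ell_{a,b}(0,\theta,b)=n-H(\tilde X)$. On the other hand, $H(Z\mid X,W)=H(\tilde Z\mid\tilde X)-J$ and $H(\tilde Z,U)=H(\tilde Z,\tilde X)$. So (3) gives $\ell_{a,b}(t)=n-H(\tilde X)+\phi(t_0)-R-J$. Optimality implies

$$R+J\le\phi(t_0). \tag{8}$$

### D.2 No Perfect Score

Suppose $|s|=1$. Then $\tilde Z$ is constant and $|t_0|=|a|$, so (8) gives $\mathrm{TC}(\tilde X)\le a^2\le(1-|b|)^2$.

We bound $\mathrm{TC}(\tilde X)=\sum_iI(\tilde X_i;\tilde X_{<i})$ from below. Let $m=\mathbb E[Y\mid X_{<i}]$. Relative to the product of the balanced laws of $X_i$ and $X_{<i}$, the law of $(\tilde X_i,\tilde X_{<i})$ has density $1+bm+b\theta_ix_i+\theta_ix_im$. The product of its two marginals has density $(1+bm)(1+b\theta_ix_i)$. Multiplying all coordinates by one random sign removes the odd terms. By data processing,

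$$I(\tilde X_i;\tilde X_{<i})\ge\mathbb E\,d(\theta_im\,\|\,b^2\theta_im),$$

with equality when $b=0$. The divergence $d$ is the Bregman divergence of $\phi$, and $\phi''(v)$ increases with $|v|$. Therefore

$$d(v\|b^2v)=(1-b^2)^2v^2\int_0^1(1-h)\,\phi''\big(b^2v+h(1-b^2)v\big)\,dh\ge(1-b^2)^2\phi(v).$$

Summing gives $\mathrm{TC}(\tilde X)\ge(1-b^2)^2T>(1-|b|)^2$, since $T>1$ and $|b|\le\beta<1$. This is a contradiction. Every limit therefore has $|s|<1$ almost surely, which proves (a).

### D.3 Incentive Compatibility

For (b), it suffices to prove

$$|s|\le\frac{|b|}{1-\kappa|a|}. \tag{9}$$

Indeed, put $h=\min\{e,1-|a|\}$. Then (7) and (9) give

$$|s|\le\frac{\beta h}{1-\kappa(1-h)}\le\beta-\beta(1-\kappa)(1-e).$$

Under the stated bound on $\omega$, the utility $\omega s/2-ce$ is at most the honest utility $\omega\beta/2-c$.

**Case 1: $S\ge25$.** In this case we measure information in nats, so (8) gives $R+J\le t_0^2\ln2$. Pinsker's inequality implies, for a sign $A$ and a real variable $G$,

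$$\mathrm{Cov}(A,G)^2\le2I(A;G)\,\mathrm{Var}\,G. \tag{10}$$

Split the honest workers into groups $G_1,G_2$ whose sums $S_r=\sum_{i\in G_r}\theta_i^2$ differ by at most one. Both sums are at least $D=0.48S\ge12$. Put

$$V_r=S_r^{-1}\sum_{i\in G_r}\theta_iX_i,\quad V=\tfrac12(V_1+V_2),\quad\lambda_r=\mathbb E[V_rZ],\quad\lambda=\mathbb E[VZ],$$

and order the groups so that $|\lambda_1|\ge|\lambda_2|$. Given $Y$, the $V_r$ are independent, with mean $Y$ and variance at most $1/D$.

*Step 1: $Z$ follows the honest workers.* Let $u=\mathrm{Cov}(V_1Z,V_2Z)=1-\lambda_1\lambda_2$. Then $\mathrm{Var}(V_1Z)\le u+1/D$. The chain rule gives $\sum_{i\in G_2}I(U_i;V_1Z)\le R$. By (10) and Cauchy–Schwarz, $u^2\le(2R/D)(u+1/D)$. Since $R\le\ln2$,

$$u\le\frac{R+\sqrt{R^2+2R}}D\le\bar u:=\frac{2.48\sqrt R}D\le0.173 .$$

Thus $\lambda^2\ge\lambda_1\lambda_2\ge1-\bar u$, and $|\lambda|\ge1-0.53\bar u$.

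*Step 2: inflation forces $R$ to be large.* The chain rule also gives $\sum_iI(U_i;\tilde Z)\le R$. The squared coefficients of $V$ sum to at most $1/(2D)$. Hence (10) gives $|b-s\lambda|=|\mathrm{Cov}(VZ,\tilde Z)|\le\sqrt{R/D}$, and

$$|s|-|b|\le0.53\bar u+\sqrt{R/D}\le1.38\sqrt{R/D}\le2\sqrt{R/S}. \tag{11}$$

*Step 3: the bias bounds $R$.* Let $f=\mathbb E[\tilde Z\mid\tilde X]$. The law of $\tilde X$ given $(Y,W)$ depends only on $YW$, so $\mathbb E[f\mid Y,W]=p+p'YW$ for constants $p,p'$ with $|p'|\le1$. Then $s=p+p'b$ and $\mathbb E[Wf]=pa$. Therefore $|\mathbb E[Wf]|\le\zeta:=|a|(|s|+|b|)$.

Regressing $\tilde Z$ on $VW$, which is a function of $\tilde X$, gives

$$\mathbb E\,\mathrm{Var}(\tilde Z\mid\tilde X)\le1-\frac{\lambda^2}{1+1/(2D)}\le\bar u+\frac1{2D}\le0.215 .$$

Now $t_0=\mathbb E[Wf]+\mathbb E\,\mathrm{Cov}(W,\tilde Z\mid\tilde X)$. Applying (10) conditionally gives $|t_0|\le\zeta+\sqrt{0.43J}$, so $t_0^2\le1.43(\zeta^2+J)$. Since $1.43\ln2<1$, inequality (8) yields $R\le\zeta^2$.

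If $|s|\ge|b|$, then (11) gives $|s|-|b|\le4|a||s|/\sqrt S$, which is (9). Otherwise (9) is immediate.

**Case 2: small $\beta$.** When $b=0$, the label $W$ is independent of $X$. By (4) and (5), the maximizers are exactly $\pm(0,\theta,0)$, for every $a\in[-1,1]$.

Let $m=\mathbb E[Y\mid X]$ and $\mu=\mathbb Em^2<1$. At $t_{1:n}=\theta$, we have $g_t=g_{(0,\theta,0)}\,[1+t_0sW+m(t_0+sW)]$. In nats and up to a constant, the second-order expansion of $\ell_{a,b}$ in $(t_0,s)$ is

$$b\mu s+a(1-\mu)t_0s-\tfrac\mu2(t_0^2+s^2). \tag{12}$$

Taking $a=1$, $b=0$ and $t_0=s$ in (4) shows that $\mu>\frac12$. Thus $\kappa=(1-\mu)/\mu$ lies in $(0,1)$, and the quadratic part of (12) is negative definite for every $a$.

At $b=0$, the mixed derivatives between $(t_0,s)$ and the honest parameters vanish, by the symmetry $X\mapsto-X$. The honest block of the Hessian is minus a Fisher information matrix. It is nonsingular, because (5) recovers the parameters smoothly from moments. The full Hessian is therefore negative definite.

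The function $\ell_{a,b}$ is affine in $(a,b)$. The implicit function theorem gives a smooth branch $t(a,b)$ of locally unique critical points for $a\in[-1,1]$ and small $|b|$. By compactness and the semicontinuity in D.1, all maximizers are $\pm t(a,b)$ when $|b|$ is small enough.

On this branch, $s(a,0)=0$ and $s(0,b)=b$. Equation (12) gives $\partial_bs(a,0)=1/(1-\kappa^2a^2)$. Hence

$$b/s(a,b)=1-\kappa^2a^2+O(|ab|)\ge1-\kappa|a|$$

for $0<|b|\le\beta_0$, where $\beta_0>0$ depends only on $\theta$. Since $|b|\le\beta$, this proves (9). ∎

## E Proof for Theorem 4

Lemmas 1 and 3 hold with index $0$ deleted, by the same proofs.

(a) Now $g_t(x)=g_t(-x)$, so we may multiply each column by its true label. Condition on all $(Y_j,W_j)$, and choose a task uniformly. The resulting column $(\xi_1,\dots,\xi_n,YW)$ has independent coordinates with means $(\theta,b)$, whatever worker $N$ does. After multiplication by a random sign, its law is exactly the model with parameters $(\theta,b)$.

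Lemma 1 and Pinsker's inequality give $t_it_{i'}\to\theta_i\theta_{i'}$ and $t_Nt_i-b\theta_i\to0$ for distinct honest $i,i'$. By (5), $|t_N|-|b|\to0$. Under honesty, orientation gives $t_N\to\beta$.

Under any strategy,

$$\mathbb E|b|\le M^{-1}\sum_j\mathbb E\big|\mathbb E[Y_j\mid\text{her information}]\big|+o(1).$$

An uninspected task contributes $|\theta_0|$. An inspected task contributes $\frac12(|\theta_0+\beta|+|\theta_0-\beta|)=\beta$ in expectation. Her expected utility is therefore at most

$$\tfrac\omega2\big(\beta\,\mathbb Ee+|\theta_0|(1-\mathbb Ee)\big)-c\,\mathbb Ee+o(1).$$

Under the stated bound on $\omega$, this is at most $\omega\beta/2-c+o(1)$.

(b) In Appendix B, the set $F$ now has $k$ elements instead of $k+1$. Both the bound (4) and the value of the captured fit change from $k$ to $k-1$. A free rider's coordinate takes the place of $t_0$, and the rest of the proof is unchanged. ∎
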